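# Optimal KL Students Lose Representational Similarity at a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax models that are close in logit distance have linearly similar representations, whereas models that are close in KL divergence need not. We ask what happens to the *best* student of a given width when it is narrower than its teacher. For logit distance, this student is always a linear image of the teacher. For KL divergence, we prove a sharp threshold. Take a teacher with $k$ labels, Gaussian embeddings of dimension $m=k^a$ with $1/2<a<1$, and random unembeddings. Let the student's width be at most a small power of $k$. If the variance of a teacher logit is a constant factor below $\log(k/m)$, all canonical correlations between the teacher and any KL-optimal student tend to one. If it is a constant factor above, all moment-based canonical correlations tend to zero. Minimizing KL thus *forces* dissimilarity, and it does so even when the minimal divergence tends to zero. The proof rests on an inequality for KL-optimal students that holds for every teacher and every width. As consequences, we obtain a critical distillation temperature and show that, below it, the student's features decorrelate from every linearly encoded concept of the teacher.

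## 1 Introduction

Distillation replaces a large model by a smaller one trained on its predictions (Hinton et al., 2015). Probing and steering rely on linear structure in the large model's representations, so it matters how much of this structure the smaller model inherits.

For softmax models, equal conditional distributions imply representations that agree up to an invertible linear map, under a diversity condition (Roeder et al., 2021). Nielsen et al. (2025) construct models that are arbitrarily close in KL divergence but have dissimilar representations. Nielsen et al. (2026) show that closeness in *logit distance* does guarantee similarity. They also vary the width of the student (their App. L.1). Narrow KL students quickly reach the teacher's accuracy, yet align poorly with its embeddings and lose its concepts. Narrow logit students align almost perfectly, but need more width to become accurate.

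The existing theory does not say whether this is an accident of training, because it only shows that KL *permits* dissimilar students. At equal width, the exact minimizer of KL is linearly equivalent to the teacher, so better optimization eventually helps. At smaller width, Zhou and Klindt (2026) show that the minimizer is generically not exactly linear. That is still compatible with canonical correlations tending to one.

We therefore ask: **how similar to its teacher is the narrow student that minimizes KL exactly?** We answer this for Gaussian teachers, with no restriction on the student other than its width. The answer changes from complete similarity to complete dissimilarity when the logit variance crosses $\log(k/m)$. Our contributions are the following.

- We prove that a KL-optimal student cannot separate inputs on which it makes nearly the same imperfect prediction. This holds for every teacher and width (§3.1).
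- We locate the threshold and prove both sides of it for all global minimizers (§3.2).
- We show that, above the threshold, the student's linear features decorrelate from every function of boundedly many teacher directions (§3.3).
- We derive a critical temperature, and a regime in which the optimal student has vanishing KL divergence while every linear student is asymptotically no better than guessing (§4).

## 2 Preliminaries

This section fixes the model family, defines optimal students, and describes the teacher.

**Model family.** Let $\mathcal Y$ be a set of $k$ labels. A model of width $m$ consists of an embedding $f:\mathcal X\to\mathbb R^m$ and an unembedding $g:\mathcal Y\to\mathbb R^m$. Its logits are $u_y(x)=f(x)^\top g(y)$, and it predicts $p(x)=\operatorname{softmax}(u(x))$. We write $(f,g)$ for the teacher and $(f',g')$ for a student of width $r$, with logits $u'$ and prediction $q$. For $x\sim p_x$, set
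$$d_{\rm KL}=\mathbb E\,\mathrm{KL}(p\,\|\,q),\qquad d_{\rm logit}^2=\mathbb E\|\bar u-\bar u'\|^2,$$
where the bar denotes centering over labels. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_j$ is the $L^j$ norm of a random variable.

**Similarity.** A *linear feature* of the student is a function $h=\lambda^\top f'$. Let $\rho_1\ge\dots\ge\rho_r$ be the canonical correlations of $f(x)$ and $f'(x)$, and let $m_{\rm CCA}$ be their mean. Shifting the embeddings changes the model, so Nielsen et al. (2026, App. F) also use the *moment-based* canonical correlations $\tilde\rho_1\ge\dots\ge\tilde\rho_r$. These replace covariances by second moments.

**Definition 2.1.** A student is *KL-optimal* (respectively *logit-optimal*) if it minimizes $d_{\rm KL}$ (respectively $d_{\rm logit}$) over all measurable $f':\mathcal X\to\mathbb R^r$ and all $g':\mathcal Y\to\mathbb R^r$.

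**The teacher.** Fix $a\in(1/2,1)$ and $b>0$, and put
$$m=\lfloor k^a\rfloor,\qquad \kappa=k/m,\qquad \beta^2=b\log k .$$
Let $f(x)=x\sim N(0,I_m)$ and $g(y)=\beta\theta_y$ for unit vectors $\theta_y$. Each logit then has variance $\beta^2$.

**Assumption 2.2 (Spread unembeddings).** With $R_{yz}=\theta_y^\top\theta_z$:

1. $|R_{yz}|\le\delta:=3\sqrt{\log k/m}$ for $y\ne z$.
2. $\|\kappa^{-1}\sum_y\theta_y\theta_y^\top-I\|\le\kappa^{-1/3}$.
3. $\|\sum_y\theta_y\|^2\le k\log k$, and the matrix $(R_{yz}^2-1/m)_{y,z}$ has norm at most $\log^2k$.
4. For every unit vector $w$, at least $k/4$ labels satisfy $w^\top\theta_y\ge1/(2\sqrt m)$.

Independent uniform unit vectors satisfy this with probability tending to one. For $r<m-1$, KL-optimal students exist and their canonical correlations are well defined. Both facts are proved in App. C.

By the Eckart–Young theorem, a logit-optimal student projects $\bar u$ onto $r$ leading principal directions. Its embedding is therefore linear in $x$, and $m_{\rm CCA}=1$ for every $b$.

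## 3 KL-Optimal Students and Their Similarity to the Teacher

### 3.1 At an Optimum, Predictions Bound Embeddings

A general model can store information in its embedding at a scale too small to affect its predictions. Our first result limits how far an optimal model can do this (proof in App. D).

**Theorem 3.1.** Consider any softmax teacher, any input distribution, and a KL-optimal student of any width. Let $(x,\tilde x)$ be a random pair with both marginals equal to $p_x$, and mark quantities evaluated at $\tilde x$ by a tilde. For every linear feature $h\in L^2$ and every event $G$,
$$\mathbb E\big[\|p-q\|\,|h-\tilde h|\,;G\big]\ \le\ 9\,\|h\|_2\,\sqrt{\mathbb E\big[\mathrm{KL}(q\,\|\,\tilde q)\,;G\big]} .$$

If a feature could be changed at little cost in KL, the student could reuse it to correct part of its error $p-q$, contradicting optimality. The constant depends on neither the dimensions nor the smallest probability.

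### 3.2 Logit Variance Decides Mean CCA

**Theorem 3.2.** Fix $a\in(1/2,1)$ and $b>0$ with $b\ne1-a$. There is $c>0$ such that the following holds for all large $k$, every teacher satisfying Assumption 2.2, every width $1\le r\le k^c$, and every KL-optimal student.

1. If $b<1-a$, then $\rho_r,\tilde\rho_r\ge1-k^{-c}$. In particular, $m_{\rm CCA}\ge1-k^{-c}$.
2. If $b>1-a$, then $\tilde\rho_1\le k^{-c}$ and $\rho_i\le k^{-c}$ for all $i\ge2$. In particular, $m_{\rm CCA}\le1/r+k^{-c}$.

The full proof is in Apps. E–G. The value $b=1-a$ corresponds to $\beta^2=\log(k/m)$.

The location of the threshold has a simple informal explanation. A logit student compresses the vector $u$. A KL student instead matches moments of the weights $W_y=e^{u_y-\beta^2/2}$. Their covariance has a linear part, with eigenvalues about $\beta^2k/m$, and a nearly diagonal part of size about $e^{\beta^2}$, which comes from the fluctuations of individual labels. The student's embedding follows whichever part is larger. Equivalently, similarity is lost once the collision probability $\sum_yp_y^2$ exceeds roughly $1/m$. At that point every label still has polynomially small probability on typical inputs, so the effect does not require a confident teacher.

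### 3.3 Above the Threshold, No Teacher Direction Survives

The second part of Theorem 3.2 follows from a stronger statement.

**Theorem 3.3.** Fix $a\in(1/2,1)$, $b>1-a$ and an integer $D$. There is $c>0$ such that, for all large $k$, every teacher satisfying Assumption 2.2 and every KL-optimal student of width $r\le k^c$,
$$|\operatorname{Cov}(h,\varphi(\Pi x))|\le k^{-c}\,\|h\|_2\,\|\varphi(\Pi x)\|_4 .$$
Here $h$ is any linear feature, $\Pi$ is any orthogonal projection of rank at most $D$, and $\varphi$ is any function with $\varphi(\Pi x)\in L^4$.

To prove this, we obtain $\tilde x$ by resampling $\Pi x$. We show that the resulting change $\mathrm{KL}(q\|\tilde q)$ is polynomially smaller than the error $\|p-q\|^2$, and then apply Theorem 3.1. The main difficulty is that the student may place a few unembeddings arbitrarily far away. We use optimality a second time to control these labels.

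## 4 Applications: Temperature, Concepts and Accuracy

**Distillation temperature.** Distilling at temperature $T$ divides both models' logits by $T$, and approaches logit matching as $T\to\infty$ (Hinton et al., 2015). In our setting it replaces $b$ by $b/T^2$, so Theorem 3.2 says how large $T$ must be.

**Corollary 4.1.** Let $T_c=\sqrt{b/(1-a)}$, the limit of $\beta/\sqrt{\log(k/m)}$. Optimal students at a fixed temperature $T$ satisfy part 1 of Theorem 3.2 if $T>T_c$, and part 2 if $T<T_c$.

**Linearly encoded concepts.** A concept with $C$ values is linearly encoded in the teacher if its probabilities $\pi_1(x),\dots,\pi_C(x)$ are a softmax of affine functions of $f(x)$ (Nielsen et al., 2026, Def. 4.2). Each $\pi_j$ is then a bounded function of at most $C$ teacher directions, and Theorem 3.3 applies.

**Corollary 4.2.** In the setting of Theorem 3.3 with $D=C$, every linearly encoded concept with $C$ values and every linear feature $h$ satisfy $|\operatorname{Cov}(h,\pi_j)|\le k^{-c}\|h\|_2$ for all $j$.

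**Accuracy.** Dissimilar students need not be poor predictors (proof in App. H).

**Proposition 4.3.** Let Assumption 2.2 hold, let $b>2$, and let $r=\lceil k^{c_0}\rceil$ with $0<c_0<a$. Then KL-optimal students have $d_{\rm KL}\to0$. Every width-$r$ student whose embedding is linear in $x$ has $d_{\rm KL}\ge(1-o(1))\log k$.

For $b>2$ and small $c_0$, the two objectives therefore give opposite outcomes:

| Student | $d_{\rm KL}$ | $m_{\rm CCA}$ |
|---|---|---|
| KL-optimal | $\to0$ | $\to0$ |
| Logit-optimal | $\ge(1-o(1))\log k$ | $1$ |

This is an extreme form of the pattern in the width ablation of Nielsen et al. (2026).

## 5 Discussion and Conclusion

**Limitations.** (i) Theorem 3.1 is general, but the threshold is proved for Gaussian teachers with $a>1/2$ and for widths $r\le k^c$. We do not treat widths comparable to $m$, where the threshold may move. (ii) We study global minimizers of the population loss, and make no claim about training dynamics or about the critical value $b=1-a$. (iii) The term $1/r$ in Theorem 3.2 allows for one nearly constant feature with a small linear fluctuation. We have not excluded such a feature. (iv) Corollary 4.2 concerns covariances and does not rule out nonlinear probes.

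**Conclusion.** Above the threshold, optimizing the KL objective to completion makes a narrow student's embedding uncorrelated with the teacher's. Logit matching avoids this, and so does KL distillation at any fixed temperature above $T_c$.

## A Additional Related Work

**Low-rank softmax models.** A KL-optimal student solves a population version of exponential family PCA (Collins et al., 2001). The moment-matching identity (1) below is standard; see Saunshi et al. (2021). Under weak dependence between input and label, Huang et al. (2019) reduce softmax feature learning to a singular value decomposition. Greenacre (2009) links the decompositions of probabilities and of log-ratios through a power transformation. These ideas underlie the informal explanation in §3.2. Our proofs cannot assume weak dependence, since the logit variance diverges. Narrow softmax layers are known to represent sparse distributions (e.g., Zucchet et al., 2026), and the first half of Proposition 4.3 uses a construction of that kind.

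**Proof techniques.** Theorem 3.1 plays the role of the exchange of retained and discarded directions in PCA (Baldi and Hornik, 1989). The exponent in Lemma E.2 is the free energy of the random energy model (Derrida, 1981). Lemma E.3 splits a kernel matrix into linear and diagonal parts, as in El Karoui (2010). Lemma E.4 adapts the outlier removal of Dunagan and Vempala (2004).

## B Background Results and Conventions

We use the following standard facts.

- **Slepian's inequality.** If $z,z'$ are centered Gaussian vectors with unit variances and $\mathbb Ez_iz_j\le\mathbb Ez_i'z_j'$, then $\Pr(\max_iz_i<s)\le\Pr(\max_iz_i'<s)$.
- **Centerpoints.** Any $k$ points in $\mathbb R^r$ admit a point $g_0$ such that every closed halfspace containing $g_0$ contains at least $k/(r+1)$ of them.
- **Sauer's lemma.** Halfspaces cut out at most $(k+1)^{r+1}$ subsets of $k$ points in $\mathbb R^r$.
- **Khintchine's inequality.** For uniform random signs $\zeta$, $\mathbb E\langle\zeta,z\rangle_+\ge\|z\|/(2\sqrt3)$.
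- **Gaussian log-Sobolev inequality.** For smooth positive $\psi$, $\operatorname{Ent}(\psi)\le\frac12\mathbb E[\|\nabla\psi\|^2/\psi]$.

**Reduction to sequences.** If Theorem 3.2 or 3.3 failed for every $c=1/j$, we could choose counterexamples with $k\to\infty$, $r=k^{o(1)}$ and error at least $k^{-o(1)}$. It therefore suffices to prove a polynomially small error along every sequence with $r=k^{o(1)}$. Apps. E–G work along such a sequence, with $k$ large.

**Asymptotic notation.** An event is *likely* if it fails with probability at most $k^{-c}$ for some $c>0$. It is *overwhelming* if this holds for every $c$. We write $X\prec Y$ if $\{|X|\le k^\varepsilon Y\}$ is likely for every $\varepsilon>0$. We write $X=o_*(Y)$ if $X\prec k^{-c}Y$ for some $c>0$. For deterministic $Y$, Markov's inequality shows that $\mathbb E|X|\prec Y$ implies $X\prec Y$. Powers of $r$ and $\log k$ are $\prec1$.

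**Notation for the student.** Put
$$\ell_y=-\log q_y,\qquad v_y=\log(kq_y),\qquad \mathcal C=\langle p,\ell\rangle,\qquad F=\log k-\mathcal C=\langle p,v\rangle .$$
Thus $\mathcal C$ is the cross-entropy at $x$, and $F$ is the gain over uniform guessing. Minimizing $d_{\rm KL}$ means minimizing $\mathbb E\,\mathcal C$. The vector $v$ lies in the fixed space $\mathcal V=\{(\lambda^\top g'(y)+t)_y:\lambda\in\mathbb R^r,\ t\in\mathbb R\}$.

## C Theoretical Material for Section 2

**Random unembeddings satisfy Assumption 2.2.** Item 1 follows from $\Pr(|R_{yz}|>t)\le2e^{-mt^2/2}$ and a union bound. Item 2 follows from the $O(\sqrt{m/k})$ error bound for sub-Gaussian sample covariances. Item 4 follows from uniform convergence over halfspaces, since $\Pr(N(0,1)\ge1/2)>0.3$ and $m=o(k)$. See Vershynin (2018) for both tools.

The first half of item 3 is Markov's inequality. The matrix in the second half is the Gram matrix of the vectors $\theta_y\theta_y^\top-I/m$. These have Frobenius norm at most one and a second-moment operator of norm $2/(m(m+2))\le1/k$. By the matrix Chernoff bound (Tropp, 2012), the Gram matrix has norm above $t=\log^2k$ with probability at most $m^2(e/t)^t\to0$. ∎

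**Optimal students.** For positive $p$, the cross-entropy is strictly convex and coercive in the centered logits. It therefore has a unique minimizer on each $r$-dimensional subspace of $\mathbf 1^\perp$. This minimizer depends continuously on $p$ and the subspace, and the minimum lies in $[0,\log k]$. Compactness of the Grassmannian gives a KL-optimal student.

Every optimal student uses the pointwise minimizer almost surely, and we modify it on a null set so that it always does. Then
$$p-q\perp\mathcal V,\qquad \mathcal C\le\log k,\qquad F=\frac1k\sum_y\big(v_ye^{v_y}-e^{v_y}+1\big)\ge0. \tag{1}$$
So far the teacher was arbitrary.

For the Gaussian teacher, $|v_y|\le(\log k)/p_y$ and $\|1/p_y\|_j\le k^{1+2jb}$. Hence
$$\mathbb E\|v\|^j\le k^{O(1)}\quad\text{for each fixed }j. \tag{2}$$

The centered teacher logits span at least $m-1>r$ dimensions, so some label has $p_y\ne q_y$ with positive probability. If the student's centered logits spanned fewer than $r$ dimensions, adding the indicator of that label would lower the loss. Hence they span $r$ dimensions, $f'$ is a linear function of $v$, and no $\lambda^\top f'$ with $\lambda\neq0$ vanishes almost surely. Since $f'$ is continuous and $f'(0)=0$, its covariance is nonsingular. It is finite by (2). ∎

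## D Proof of Theorem 3.1

Let $h=\lambda^\top f'$ with $\|h\|_2=1$, and put $\Delta=\mathrm{KL}(q\|\tilde q)$. By (1), using the embedding $f'(\tilde x)$ at the input $x$ gives cross-entropy $\mathcal C+\Delta$.

For $t>0$ and $\zeta\in\{\pm1\}^k$, replace $g'(y)$ by $g'(y)+t\zeta_y\lambda$. Let $\mathcal C_\zeta(x)$ be the least cross-entropy attainable at $x$ with these unembeddings. Optimality gives $\mathbb E\,\mathcal C_\zeta\ge\mathbb E\,\mathcal C$.

Put $A=h(p-q)$ and $B=\tilde h(p-\tilde q)$. Hoeffding's lemma states that $\log\sum_yq_ye^{s\zeta_y}\le s\langle q,\zeta\rangle+s^2/2$. Trying the embeddings $f'(x)$ and $f'(\tilde x)$ therefore gives
$$\mathcal C_\zeta\le\mathcal C-t\langle\zeta,A\rangle+\tfrac12t^2h^2,\qquad 
\mathcal C_\zeta\le\mathcal C+\Delta-t\langle\zeta,B\rangle+\tfrac12t^2\tilde h^2 .$$
Use the second bound when $G$ holds and $\langle\zeta,B-A\rangle>0$, and the first otherwise:
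$$\mathcal C_\zeta-\mathcal C\le-t\langle\zeta,A\rangle+\tfrac12t^2(h^2+\tilde h^2)+\mathbf 1_G\big(\Delta-t\langle\zeta,B-A\rangle_+\big).$$
Average over $(x,\tilde x)$ and independent uniform signs $\zeta$. Khintchine's inequality yields
$$0\le t^2+\mathbb E[\Delta;G]-\frac{t}{2\sqrt3}\,\mathbb E[\|B-A\|;G].$$
Optimizing over $t$ gives $\mathbb E[\|B-A\|;G]\le4\sqrt3\,\mathbb E[\Delta;G]^{1/2}$.

Finally, $B-A=(\tilde h-h)(p-q)+\tilde h(q-\tilde q)$. By the Pinsker and Cauchy–Schwarz inequalities, $\mathbb E[|\tilde h|\,\|q-\tilde q\|;G]\le\sqrt2\,\mathbb E[\Delta;G]^{1/2}$. The claim follows because $4\sqrt3+\sqrt2<9$. ∎

## E Tools for Theorems 3.2 and 3.3

### E.1 A Narrow Student Cannot Single Out the Likely Labels

Call a set $\{y:\lambda^\top g'(y)\ge t\}$ a *halfspace*. Call it *large* if it has at least $k/(r+5)$ labels. The set $\mathcal Y$ is a large halfspace.

**Lemma E.1.** Fix $\sigma\in(0,1)$ and $0<\eta<1-\sigma$. Put $s=\sqrt{2\sigma\log k}$, $E=\{y:\theta_y^\top x\ge s\}$ and $n_0=k^{1-\sigma-\eta}$. With overwhelming probability:

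1. every large halfspace $A$ has $|A\cap E|\ge2n_0$;
2. every halfspace with $|A|\le k^{1-2\eta}$ has $|A\cap E|\le n_0$.

*Proof.* For item 1, fix $A$. Compare the variables $\theta_y^\top x$ with $\sqrt\delta\,z_0+\sqrt{1-\delta}\,z_y$, where the $z$'s are independent standard Gaussians. Expand the product
$$(1-1/n_0)^{|A\cap E|}=\prod_{y\in A}\Big(1-\frac1{n_0}+\frac{\mathbf 1\{\theta_y^\top x<s\}}{n_0}\Big)$$
and apply Slepian's inequality to each term. With $\bar\Phi$ the Gaussian tail function, this gives
$$\mathbb E(1-1/n_0)^{|A\cap E|}\le\Pr(z_0<-\delta^{-1/2})+\exp\Big(-\frac{|A|}{n_0}\bar\Phi\Big(\frac{s+1}{\sqrt{1-\delta}}\Big)\Big)\le e^{-1/(2\delta)}+e^{-k^{\eta-o(1)}} .$$
The product is at least $1/16$ when $|A\cap E|<2n_0$. A union bound over the $\exp(k^{o(1)})$ halfspaces proves item 1.

For item 2, let $j=\lceil(r+1)\log k\rceil$. A sum of $j$ distinct variables $\theta_y^\top x$ has variance at most $j(1+j\delta)$. Since $j\delta\log k\to0$, all $j$ of them exceed $s$ with probability at most $(2k^{-\sigma})^j$. Counting $j$-subsets of $A\cap E$ gives
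$$\Pr(|A\cap E|>n_0)\le\frac{(e|A|/j)^j(2k^{-\sigma})^j}{(n_0/j)^j}\le(2ek^{-\eta})^j .$$
A union bound over the $(k+1)^{r+1}$ halfspaces finishes the proof. ∎

Let $\Lambda=1+b/2$ if $b\le2$, and $\Lambda=\sqrt{2b}$ otherwise. Put $\alpha=\min(1,\sqrt{2/b})$. Let $\underline p(x)$ be the smallest teacher probability of a large halfspace.

**Lemma E.2.** We have $\sum_ye^{u_y}\prec k^\Lambda$. For each $\varepsilon>0$, with overwhelming probability all large halfspaces $A$ satisfy $\sum_{y\in A}e^{u_y}\ge k^{\Lambda-\varepsilon}$. Uniformly in $y$,
$$\mathbb Ep_y\le\mathbb Ep_y^\alpha\le\mathbb E\min(1,p_y/\underline p)^\alpha\prec1/k. \tag{3}$$

*Proof.* Put $X_y=e^{u_y}k^{-\Lambda}$, so that $\mathbb EX_y^\alpha=1/k$. The first claim follows from $\sum_yX_y\le(\sum_yX_y^\alpha)^{1/\alpha}$.

Lemma E.1 gives $\sum_Ae^{u_y}\ge k^{1-\sigma+\sqrt{2b\sigma}-\eta}$. The exponent tends to $\Lambda$ as $\sigma\to\min(b/2,1)$ and $\eta\to0$. This proves the second claim. On the corresponding event, $p_y/\underline p\le k^\varepsilon X_y$, which gives (3). ∎

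### E.2 Covariance of the Softmax Weights

Let $L$ have columns $g(y)$, so that $u=L^\top x$ has covariance $\Sigma=L^\top L$. Put $\mu=\beta^2\kappa$, $W_y=e^{u_y-\beta^2/2}$ and $Z=\sum_yW_y$. Define the centered random vector $n$ by
$$W-\mathbf 1=u+\chi\mathbf 1+n,\qquad \chi=\tfrac12\beta^2\big(\|x\|^2/m-1\big).$$

**Lemma E.3.** We have $\|\operatorname{Cov}W\|\prec k^b+\kappa$ and $\nu:=\|\operatorname{Cov}n\|\prec k^b+\kappa\delta$.

*Proof.* The Hermite component of $W$ of degree $j$ has covariance matrix $(\beta^{2j}R_{yz}^j/j!)$. For $j=1$, its norm is at most $2\mu$. For $j=2$, its norm is at most $\beta^4\kappa$, since $\sum_zR_{yz}^2\le2\kappa$. The sum over $j\ge3$ has diagonal entries at most $k^b$ and off-diagonal absolute row sums at most $2\beta^6\delta\kappa$.

The vector $n$ has no component of degree one, and its components of degree at least three are those of $W$. Its component of degree two is $\frac12\beta^2x^\top(\theta_y\theta_y^\top-I/m)x$. This has covariance $\frac12\beta^4(R_{yz}^2-1/m)$, whose norm is $\prec1$ by Assumption 2.2. ∎

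### E.3 Trimming the Student's Unembeddings

Put $\phi(t)=e^t-1-t$, which satisfies $\phi(t)\ge t^2/(2+|t|)$. For $B\subseteq\mathcal Y$, define
$$\Psi_B(\xi,v)=\sum_{y\in B}\big(\xi_yv_y-\phi(v_y)\big).$$
The student's vector $v$ has $\sum_ye^{v_y}=k$. Therefore
$$\Psi_{\mathcal Y}(tW-\mathbf 1,v)=tZF\ge0\qquad(t>0). \tag{4}$$

Let $\omega=e^{-\log^2k}$. Call $v\in\mathcal V$ *admissible* if $\max_yv_y\le\log k$ and $\omega\|v\|^2\le1$. By (2), the student's $v$ is admissible with overwhelming probability. For admissible $v$ and $\xi\ge-\mathbf 1$,
$$\Psi_B(\xi,v)\le\sum_{y\in B}\big((1+\xi_y)\log k+1\big). \tag{5}$$

**Lemma E.4.** For $B\subseteq\mathcal Y$ and $M\ge1$, there are a set $S\subseteq B$ and a positive semidefinite matrix $P$ supported on $B\setminus S$, both independent of $x$, with
$$|S|\le2(r+1)M\log^2k,\qquad \operatorname{tr}P\le r+1,\qquad P_{yy}\le1/M .$$
For admissible $v$, put $N^2=1+\sum_{B\setminus S}v_y^2$. Then, for all $\xi$ and all $y\in B\setminus S$,
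$$\Big|\sum_{z\in B\setminus S}\xi_zv_z\Big|\le N\sqrt{\xi^\top P\xi},\qquad |v_y|\le N\sqrt{P_{yy}},\qquad \sum_{z\in B\setminus S}\phi(v_z)\ge\frac{N^2-1}{2+N/\sqrt M}. \tag{6}$$
In particular,
$$\xi^\top P\xi\le M/4\quad\Longrightarrow\quad\Psi_{B\setminus S}(\xi,v)\le3M-\tfrac12N\sqrt M. \tag{7}$$

*Proof.* Let the columns of $U$ be an orthonormal basis of $\mathcal V$, and let $U_y^\top$ be its rows. Put $H=\omega I+\sum_{B\setminus S}U_yU_y^\top$. Start with $S=\emptyset$. While some $y\in B\setminus S$ has $U_y^\top H^{-1}U_y>1/M$, move it into $S$.

Each move multiplies $\det H$ by at most $e^{-1/M}$. The determinant always lies between $\omega^{r+1}$ and $(1+\omega)^{r+1}$, which bounds $|S|$. At the end, set $P_{yz}=U_y^\top H^{-1}U_z$ on $B\setminus S$. Its trace and diagonal are as stated.

If $v=U\lambda$ is admissible, then $\lambda^\top H\lambda\le N^2$. Cauchy–Schwarz gives the first two bounds in (6), and the third follows from $|v_y|\le N/\sqrt M$. For (7), apply $t^2/(2+t)\ge t-2$ with $t=N/\sqrt M$. ∎

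**Lemma E.5.** For each $B$ there are a number $K\prec1$ and a positive semidefinite matrix $Q$ supported on $B$, with $\operatorname{tr}Q\prec1$, such that
$$\Psi_B(\xi,v)\le K+\xi^\top Q\xi$$
for all admissible $v$ and all $\xi\ge-\mathbf 1$.

*Proof.* Let $J=\lceil\log_2k\rceil$. For $0\le j<J$, take $(S_j,P_j)$ from Lemma E.4 with $M=2^j$. Put $S_J=B$ and $P_J=0$. Let $O_j$ be the orthogonal projection onto the span of the indicator of $S_j$. Then $\sum_{S_j}\xi_y\le|S_j|+\xi^\top O_j\xi$.

Given $\xi$, take the first $j$ with $\xi^\top P_j\xi\le2^j/4$. By minimality, $2^j\le1+8\sum_i\xi^\top P_i\xi$. By (5) and (7),
$$\Psi_B\le K2^j+(\log k)\,\xi^\top O_j\xi,\qquad K=3+6(r+1)\log^3k .$$
Take $Q=\sum_i\big(8KP_i+(\log k)O_i\big)$. ∎

## F Dissimilarity Above the Threshold

In this section $b>1-a$. We bound the student's error from below, control its logits label by label, and then bound the effect of resampling.

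**Lemma F.1.** Let $e_1=1-b$ for $b\le1/2$, and $e_1=2(1-\sqrt{b/2})_+^2$ for $b\ge1/2$. For every $\varepsilon>0$, it is likely that $\|p-q\|^2\ge k^{-e_1-\varepsilon}$.

*Proof.* Let $\sigma_0=\min(2b,1)$, and note that $\Lambda-\sqrt{2b\sigma_0}<1$. Choose $\sigma<\sigma_0$ close to $\sigma_0$, and then $\eta$ small, so that $t=k^{\sqrt{2b\sigma}-\Lambda-\eta}$ satisfies $1/t\le k^{1-2\eta}$.

By Lemma E.2, it is likely that $p_y\ge2t$ on the set $E$ of Lemma E.1. The set $A=\{y:q_y\ge t\}$ is a halfspace with at most $1/t$ labels. Lemma E.1 then gives $|E\setminus A|\ge n_0$, and so
$$\|p-q\|^2\ge n_0t^2=k^{1-\sigma+2\sqrt{2b\sigma}-2\Lambda-3\eta}.$$
The exponent tends to $-e_1$ as $\sigma\to\sigma_0$ and $\eta\to0$. ∎

**Lemma F.2.** A KL-optimal student satisfies $\mathbb E[p_y|v_y|]\prec1/k$, uniformly in $y$.

*Proof.* Let $g_0$ be a centerpoint of the student's unembeddings, and put $\ell_0=\log\sum_ze^{u_z'}-f'^\top g_0$. Both $\{z:\ell_z\le\ell_0\}$ and $\{z:\ell_z\ge\ell_0\}$ are halfspaces with at least $k/(r+1)$ labels. The first gives $e^{-\ell_0}\le(r+1)/k$. The second gives $\underline p\,\ell_0\le\mathcal C\le\log k$.

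Now replace the single vector $g'(y)$ by $g_0$. If we keep the embedding, the cross-entropy is at most $\mathcal C-p_y\ell_y+p_y\ell_0+e^{-\ell_0}$. If we set the embedding to zero, it is $\log k$. Since $\mathcal C\ge p_y\ell_y$, the better choice has cross-entropy at most
$$\mathcal C-p_y\ell_y+(\log k)\min(1,p_y/\underline p)+(r+1)/k .$$
Its mean cannot be below $\mathbb E\,\mathcal C$. With (3), this gives $\mathbb E[p_y\ell_y]\prec1/k$. Conclude using $|v_y|\le\ell_y+\log k$. ∎

**Lemma F.3.** Let $\Pi$ have rank at most $D$, and obtain $\tilde x$ from $x$ by resampling $\Pi x$ independently. Then $\mathrm{KL}(q\|\tilde q)\prec k^{-e_2}$, where $e_2=\big(a+(1-b)_+\big)/2$.

*Proof.* By (1), $\mathrm{KL}(q\|\tilde q)+\mathrm{KL}(\tilde q\|q)=\langle p-\tilde p,v-\tilde v\rangle$. The pair $(x,\tilde x)$ is exchangeable, so it suffices to bound $|\langle p-\tilde p,v\rangle|$.

Put $J=\beta\|\tilde x-x\|$. Since $D$ is fixed, $Je^{4J}\prec1$. Along the segment $x_t$ from $x$ to $\tilde x$,
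$$\Big|\frac d{dt}\log p_y(x_t)\Big|\le J\Big(\|\Pi\theta_y\|+\sum_zp_z(x_t)\|\Pi\theta_z\|\Big)\le2J .$$
Thus $p_z(x_t)\le e^{2J}p_z$ for all $z$, and
$$|p_y-\tilde p_y|\le Je^{4J}p_y\Big(\|\Pi\theta_y\|+\sum_zp_z\|\Pi\theta_z\|\Big).$$
We have $\sum_z\|\Pi\theta_z\|^2\le2D\kappa$, so (3) and Cauchy–Schwarz give $\sum_zp_z\|\Pi\theta_z\|\prec m^{-1/2}$.

Put $\gamma_y=\|\Pi\theta_y\|+m^{-1/2}$, so that $\|\gamma\|^2\prec\kappa$. It remains to show that $\sum_yp_y\gamma_y|v_y|\prec k^{-e_2}$. For any fixed set $S$, Lemma F.2 gives
$$\sum_{y\in S}p_y\gamma_y|v_y|\prec\sqrt{|S|\kappa}\,/k. \tag{8}$$
If $b\ge1$, taking $S=\mathcal Y$ finishes the proof.

If $b<1$, apply Lemma E.4 with $B=\mathcal Y$ and $M=k^{b+\varepsilon}$, and let $\xi=W-\mathbf 1$. Since $b>1-a$, Lemma E.3 gives $\xi^\top P\xi\prec k^b$. On a likely event, (4), (5) and (7) therefore yield
$$0\le\sum_{y\in S}(W_y\log k+1)+3M-\tfrac12N\sqrt M .$$
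The sum has mean $\prec M$, so $N\prec\sqrt M$. By (6), (3) and $\operatorname{tr}P\prec1$,
$$\sum_{y\notin S}p_y\gamma_y|v_y|\le N\sum_yp_y\gamma_y\sqrt{P_{yy}}\prec\sqrt{M\kappa}\,/k .$$
The sum over $S$ obeys the same bound by (8). Since $\varepsilon$ is arbitrary, the claim follows. ∎

**Proof of Theorem 3.3.** We first check that $e_1<e_2$.

- For $b\le1/2$, this is the hypothesis $b>1-a$.
- For $1/2\le b\le1$, we have $2e_1-(1-b)=3+3b-4\sqrt{2b}$. This is convex in $b$ and at most $1/2$ at both endpoints, so it is less than $a$.
- For $b\ge1$, we have $2e_1\le6-4\sqrt2<a$.

Take $\varepsilon=(e_2-e_1)/4$. By Lemmas F.1 and F.3, the event
$$G=\big\{\|p-q\|^2\ge k^{-e_1-\varepsilon},\ \ \mathrm{KL}(q\|\tilde q)\le k^{-e_2+\varepsilon}\big\}$$
is likely. For $\|h\|_2=1$, Theorem 3.1 and Cauchy–Schwarz give
$$\|h-\tilde h\|_1\le9k^{-\varepsilon}+2\Pr(G^c)^{1/2}=o_*(1).$$
Interpolating with $\|h-\tilde h\|_2\le2$ gives $\|h-\tilde h\|_{4/3}=o_*(1)$.

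The variable $\tilde h$ has the law of $h$ and is independent of $\Pi x$. Hence $\operatorname{Cov}(h,\varphi(\Pi x))=\mathbb E[(h-\tilde h)\varphi(\Pi x)]$, and Hölder's inequality concludes. ∎

**Proof of Theorem 3.2, part 2.** Taking $D=1$ and $\varphi$ linear gives $\tilde\rho_1=o_*(1)$. If $r\ge2$, the span of the student's first two canonical features contains a nonzero feature of mean zero. Its best correlation with a linear function of $x$ is at least $\rho_2$ and at most $\tilde\rho_1$. ∎

## G Similarity Below the Threshold

In this section $b<1-a$, so Lemma E.3 gives $\nu=o_*(\mu)$. We compare an upper bound on the gain of the optimal student with the gain of a linear one.

Let $\mathcal O$ be the overwhelming event on which $v$ is admissible, $|\chi|\le m^{-1/3}$ and $|\langle u,\mathbf 1\rangle|\le k^{2/3}$. On $\mathcal O$, put
$$\xi=\frac{W}{1+\chi}-\mathbf 1=\frac{u+n}{1+\chi},\qquad Z'=k+\langle\xi,\mathbf 1\rangle .$$
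By (4), $Z'F=\Psi_{\mathcal Y}(\xi,v)$. Assumption 2.2 and Markov's inequality give, for every fixed positive semidefinite $A$ with $\operatorname{tr}A\prec1$,
$$u^\top Au\prec\mu,\qquad(\xi-u)^\top A(\xi-u)=o_*(\mu),\qquad k/Z'-1=o_*(\sqrt{\mu/k}). \tag{9}$$

**Lemma G.1.** For every likely event $G$, $\mathbb E[kF;G^c]=o_*(\mu)$.

*Proof.* Since $F\le\log k$, the event $\mathcal O^c$ contributes negligibly. By Chebyshev's inequality, the event $|\langle n,\mathbf 1\rangle|>k/4$ contributes at most $16\nu\log k$.

Outside these two events, $Z'\ge k/2$. Lemma E.5 with $B=\mathcal Y$ then gives $kF\le2K+6u^\top Qu+6n^\top Qn$. Here $\mathbb E\,n^\top Qn\prec\nu$. Since $u$ is Gaussian,
$$\mathbb E[u^\top Qu;G^c]\le\sqrt3\operatorname{tr}(Q\Sigma)\Pr(G^c)^{1/2}=o_*(\mu).\qquad∎$$

Take $(S,P)$ from Lemma E.4 with $B=\mathcal Y$ and $M=\mu k^{a/4}$. Note that $|S|=o_*(k)$. Let $v^0$ be $v$ restricted to $S^c$, centered there, and extended by zero. Then $v^0=A_0f'(x)$ for a fixed $k\times r$ matrix $A_0$. Let $P_0$ be the orthogonal projection onto the range $V_0$ of $A_0$.

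**Lemma G.2.** There are $c>0$ and a likely event $G$ on which
$$kF\le\tfrac12\|P_0u\|^2-\tfrac12\|v^0-P_0u\|^2+k^{-c}\mu .$$

*Proof.* The block of $\Sigma$ indexed by $S$ has norm at most $\beta^2(1+|S|\delta)=o_*(\mu)$. Lemma E.5 with $B=S$, together with (9), therefore gives $\Psi_S(\xi,v)\le o_*(\mu)$.

Also $\xi^\top P\xi\prec\mu$. Since $\Psi_{\mathcal Y}\ge0$, (7) shows that $N\le8\sqrt M$ is likely. Then (6) gives $(N^2-1)/10\le N\sqrt{\xi^\top P\xi}+\mu$ on a likely event. Hence $N^2\prec\mu$ and $N/\sqrt M=o_*(1)$. Applying (6) and (9) once more,
$$Z'F\le\sum_{y\notin S}\big(u_yv_y-\tfrac12v_y^2\big)+o_*(\mu).$$

Write the restriction of $v$ to $S^c$ as $v^0+t\iota$, where $\iota$ is the indicator of $S^c$ scaled to unit norm. The last sum is at most
$$\langle u,v^0\rangle-\tfrac12\|v^0\|^2+\tfrac12\langle u,\iota\rangle^2 .$$
By Assumption 2.2, $\mathbb E\langle u,\iota\rangle^2\prec(k+\kappa|S|)/k=o_*(\mu)$. Completing the square gives the stated bound for $Z'F$. In particular $Z'F\prec\mu$, so (9) lets us replace $Z'$ by $k$. ∎

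**Lemma G.3.** A KL-optimal student has $\mathbb E[kF]\ge r\mu/2-o_*(\mu)$.

*Proof.* Fix a rank-$r$ orthogonal projection $\Pi$ with $\max_y\|\Pi\theta_y\|^2\prec1/m$. A uniformly random one has this property with high probability. Consider the student with unembeddings $\Pi g(y)$ and pointwise optimal embeddings.

Its gain is nonnegative, and it is at least the gain of the logits $w=L^\top\Pi x$. By $\log(1+t)\le t$, $k$ times the latter gain is at least
$$\langle kp-\mathbf 1,w\rangle-\sum_y\phi(w_y).$$

The vector $w$ lies in a fixed $r$-dimensional space and has $\|w\|^2\prec\mu$. Moreover,
$$kp-\mathbf 1=u+(\xi-u)+(k/Z'-1)(\mathbf 1+\xi).$$
So (9) gives $\langle kp-\mathbf 1,w\rangle=\langle u,w\rangle+o_*(\mu)$. Since $\max_y|w_y|\prec m^{-1/2}$, we also have $\sum_y\phi(w_y)=\frac12\|w\|^2+o_*(\mu)$.

Write $LL^\top=\mu(I+\mathcal E)$ with $\|\mathcal E\|\le\kappa^{-1/3}$. Then $\mathbb E\|\Pi\mathcal Ex\|^2=o_*(1)$, so both $\langle u,w\rangle$ and $\|w\|^2$ equal $\mu\|\Pi x\|^2+o_*(\mu)$. On a likely event, $k$ times the gain is therefore at least $\frac12\mu\|\Pi x\|^2-k^{-c}\mu$ for some $c>0$. By Cauchy–Schwarz, the expectation of $\|\Pi x\|^2$ over this event is $r-o_*(1)$. ∎

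**Proof of Theorem 3.2, part 1.** With $G$ from Lemma G.2, the three lemmas give
$$\operatorname{tr}(P_0\Sigma)-\mathbb E[\|v^0-P_0u\|^2;G]\ge r\mu-o_*(\mu).$$
Let $P_L$ project onto the range of $L^\top$. Then $\|\Sigma-\mu P_L\|\le\mu\kappa^{-1/3}$, and $\operatorname{tr}(P_0P_L)\le\dim V_0\le r$. It follows that
$$\dim V_0=r,\qquad\|(I-P_L)P_0\|=o_*(1),\qquad\mathbb E[\|v^0-P_0u\|^2;G]=o_*(\mu). \tag{10}$$

Canonical correlations are sensitive to rare large values, so we must also bound $v^0$ on $G^c$. Put $s=\|v^0\|/\sqrt k$ and suppose $s>0$. By (10), $v^0$ is within distance $o(1)\|v^0\|$ of a vector $L^\top z$ with $\beta\|z\|/\sqrt m=(1+o(1))s$.

Apply item 4 of Assumption 2.2 to $\pm z/\|z\|$. Discard the $o(k)$ labels that lie in $S$ or at which $v^0$ and $L^\top z$ differ by more than $s/5$. This leaves at least $k/5$ labels in $S^c$ with $v_y^0\ge s/4$, and at least $k/5$ with $v_y^0\le-s/4$. On $S^c$, the vector $v$ differs from $v^0$ by a constant. We draw two conclusions.

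First, one of the two groups has $|v_y|\ge s/4$ throughout. Since $te^t-e^t+1\ge\frac14\min(t^2,1)$, (1) gives
$$\min(s^2,1)\le320F .$$

Second, the lower group has $\ell_y\ge s/2$, because $\ell_y\ge0$ on the upper group. Thus $\{y:\ell_y\ge s/2\}$ is a large halfspace, and $s\le2(\log k)/\underline p$. By Lemma E.2, for each $\varepsilon>0$ it is overwhelming that
$$s\le k^\varepsilon Z/k\le k^\varepsilon\big(2+|\langle n,\mathbf 1\rangle|/k\big).$$

On this overwhelming event, $s^2\le9k^{2\varepsilon}\min(s^2,1)+2k^{2\varepsilon}\langle n,\mathbf 1\rangle^2/k^2$. The complement contributes $o(1)$ to $\mathbb E\|v^0\|^2$ by (2). Therefore
$$\mathbb E[\|v^0\|^2;G^c]\le k^{2\varepsilon}\big(2880\,\mathbb E[kF;G^c]+2\nu\big)+o(1).$$
By Lemma G.1, this is $o_*(\mu)$ once $\varepsilon$ is small. Gaussianity also gives $\mathbb E[\|P_0u\|^2;G^c]=o_*(\mu)$. Together with (10),
$$\mathbb E\|v^0-P_0u\|^2=o_*(\mu).$$

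Since $A_0$ has rank $r$, every linear feature is a multiple of $\langle z,v^0\rangle$ for a unit vector $z\in V_0$. This variable is within $L^2$ distance $o_*(\sqrt\mu)$ of $\langle z,u\rangle$. The latter is a centered linear function of $x$, with variance $(1+o(1))\mu$ by (10). Centering does not increase the distance, so both $\rho_r$ and $\tilde\rho_r$ are $1-o_*(1)$. ∎

## H Proof of Proposition 4.3

Here $\alpha<1$. From App. E we use only the bound $\mathbb Ep_y\le\mathbb Ep_y^\alpha\le k^{-1+o(1)}$, which concerns the teacher alone.

**An accurate student.** Choose unit vectors $g'(y)\in\mathbb R^r$ whose pairwise inner products have magnitude at most $3\sqrt{\log k/r}$, as in App. C. Let $H=\{y:p_y\ge r^{-1/4}\}$, so that $|H|\le r^{1/4}$. Put $t_y=\log(k^2p_y)$ on $H$ and $t_y=0$ elsewhere, and set $f'=\sum_yt_yg'(y)$.

Then $|u_y'-t_y|\le\eta:=6r^{-1/4}\log^{3/2}k$ for all $y$. Hence $q_y\ge e^{t_y-2\eta}/(k^2+k)$, and
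$$\mathrm{KL}(p\|q)\le2\eta+1/k+2\log k\sum_{y\notin H}p_y .$$
The last sum is at most $r^{-(1-\alpha)/4}\sum_yp_y^\alpha$, whose mean is polynomially small. So $d_{\rm KL}\to0$ for this student, and therefore for every optimal one.

**Linear students.** A linear embedding depends only on $\Pi x$, for an orthogonal projection $\Pi$ of rank at most $r$. Let $Y\sim p(x)$. The student's mean cross-entropy is at least $\mathrm H(Y)-I(Y;\Pi x)$, where $\mathrm H$ denotes entropy. We have $\mathrm H(Y)\ge-\log\max_y\mathbb Ep_y=(1-o(1))\log k$.

The variables $\Pi x$ and $x-\Pi x$ are independent. The log-Sobolev inequality in the variable $\Pi x$ therefore gives
$$I(Y;\Pi x)\le I(Y;\Pi x\mid x-\Pi x)\le\tfrac12\sum_y\mathbb Ep_y\,\|\Pi g(y)\|^2\le k^{o(1)}r/m\to0 .$$

Finally, Shannon entropy is at most Rényi entropy of order $\alpha$. The teacher's mean entropy is thus at most $(1-\alpha)^{-1}\log\sum_y\mathbb Ep_y^\alpha=o(\log k)$. Subtracting it from the cross-entropy gives $d_{\rm KL}\ge(1-o(1))\log k$. ∎
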